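\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A cyclic WR-HSS iteration method for dissipative\\
linear differential equations and the cost of\\
splitting convection from diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
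\maketitle

\begin{abstract}
We study how many shifted solves with $\cH$ and with $\cS$ are needed to solve
$(\cH+\cS)x=f$, where $\cH$ is bounded Hermitian positive semidefinite, $\cS$ is
m-accretive, and the sum is invertible. In waveform relaxation based on the
Hermitian/skew-Hermitian splitting (WR-HSS), $\cH$ is the diffusion and $\cS$ is
the time derivative plus the convection. We combine the WR-HSS step with an
averaging and a cycle of shifts, and prove that the resulting method gains one
digit every $O(\sqrt{\gamma\tau}+\log(2+\|\cH\|\tau))$ steps, with an absolute
constant. Here $\tau$ bounds the solution operator, and $\gamma$ is an interaction
rate which is zero for commuting operators and never exceeds $\|\cH\|$. For
$\|\cH\|\tau\ge e^2$, this order is optimal in the worst case among methods that
linearly combine products and shifted solves with the two parts.

For centered differences with constant diffusivity $\nu$ and an enclosed
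incompressible flow of Lipschitz constant $G$, accuracy $\eps$ on $[0,T]$ is
reached in $O(\sqrt{GT\log(1/\eps)}+\log(2+\nu T/h^2)\log(1/\eps))$ steps,
uniformly in the P\'eclet number. This holds in continuous time, and for backward
Euler with at least $2\log(1/\eps)$ time levels. For fixed $\eps\le1/100$ and large
$GT$, planar flows on unions of disjoint squares show, in continuous time, that the
square root term is necessary up to a factor $\sqrt{\log(GT)}$.
\end{abstract}

\section{Introduction}
\label{sec-intro}

This paper concerns the convection-diffusion equation, or unsteady elliptic problem,
\begin{equation}
\label{pde}
\frac{\partial u}{\partial t}-\nabla\cdot(a(\xi,t)\nabla u)+\nabla\cdot(p(\xi,t)u)=f,
\qquad \xi\in\Omega\subset\mathbb{R}^d,\quad 0<t<T,
\end{equation}
with a divergence-free velocity $p$ and Dirichlet boundary conditions. Centered
differences of mesh size $h$ turn it into a system
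\begin{equation}
\label{ode}
\dot x(t)+\big(H(t)+S(t)\big)x(t)=f(t),\qquad x(0)=0,
\end{equation}
in which $H(t)$ is Hermitian positive semidefinite and $S(t)$ is skew-Hermitian.
Nonzero initial and boundary values are moved to the right-hand side. Pure
diffusion and pure transport each have effective solvers. It is therefore natural
to ask how many calls to these two solvers the full problem costs.

The HSS method of Bai, Golub and Ng \cite{BGN} gives one answer for steady
problems. Yang \cite{Yang} placed the time derivative in the skew-Hermitian part and
obtained a waveform relaxation method for (\ref{ode}), the WR-HSS method. For
constant coefficients and continuous time, Yang proved that one digit costs
$O(\sqrt{\lambda_{\max}(H)/\lambda_{\min}(H)})$ steps, which is $O(h^{-1})$ for
(\ref{pde}). Faster convergence under strong convection was suggested there, and
the discrete-time analysis was left open.

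If the two parts commute, the alternating direction implicit (ADI) iteration
\cite{PR} with several shifts replaces the square root by a logarithm; see
\cite{Wachspress}. Commutativity is very restrictive \cite{BV}. Without it, there
are convergence results for restricted sequences of shifts
\cite{Alefeld,LT,Pearcy}, and Widlund \cite{Widlund} obtained rapid convergence for
a class of self-adjoint elliptic problems. For singular Hermitian parts,
convergence of related iterations is proved in \cite{BG} for saddle point matrices
and in \cite{BGJR} for port-Hamiltonian systems. Preconditioning with the Hermitian
part removes the dependence on $h$, with bounds that grow with the strength of the
convection \cite{BGST,Spillane}. The time-parallel solver of \cite{NS} is robust in
$h$ and $T$ and allows time-dependent coefficients, but it is designed for
self-adjoint spatial operators.

We keep the two half steps of the WR-HSS method, add an averaging, and let the
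shift run through a cycle. Write $\cL=\cH+\cS$ for the operator of (\ref{ode}). Let
$\tau\ge\|\cL^{-1}\|$, $L\ge\|\cH\|$ and $\kappa=L\tau$, and let $\gamma$ bound the
interaction rate defined in (\ref{gamma}) below. One may always take $\gamma=L/4$.
For constant $H$, one may take any $\gamma$ with $\pm(HS-SH)\preceq2\gamma H$. The
results are as follows.
\begin{itemize}
\item The error falls to $\eps$ times its a priori bound $\tau\|f-\cL x^{(0)}\|$ in
\begin{equation}
\label{main}
O\Big(\big(\sqrt{\gamma\tau}+\log(2+\kappa)\big)\log(1/\eps)\Big)
\end{equation}
steps (Theorem \ref{th-main}). We assume only that $\cH$ is bounded Hermitian
positive semidefinite, $\cS$ is m-accretive and $\cL$ is invertible. Thus the
coefficients may depend on time, $H$ may be singular, and time may be continuous or
discrete. Under the square root, $\lambda_{\max}(H)$ has been replaced by $\gamma$,
and $1/\lambda_{\min}(H)$ by the norm of the solution operator.

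\item For enclosed flows with Lipschitz constant $G$ and constant diffusivity
$\nu$, we have $\gamma=O(G)$ for all $h$ and $\nu$. On a fixed time interval the
cost per digit is then logarithmic in $\nu/h^2$, however strong the convection is
relative to the diffusion (Theorem \ref{th-pde}). For the model problem of
\cite{Yang}, which has inflow and outflow, the cost per digit is $O(h^{-1/2})$,
uniformly in the convection coefficient $q\ge1$, the time step and $T$
(Theorem \ref{th-model}).

\item For $\kappa\ge e^2$, $\gamma\le L$ and $\eps\le\kappa^{-3}$, the order
(\ref{main}) cannot be improved in the worst case by any method that linearly
combines products and shifted solves with $\cH$ and $\cS$ (Theorem
\ref{th-lower}). The square root term is also forced, up to a factor
$\sqrt{\log(GT)}$, by actual planar flows on unions of disjoint squares, in
continuous time, for fixed $\eps\le1/100$ and large $GT$ (Theorem \ref{th-flow}).
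\end{itemize}

Several tools come from elsewhere. The averaging is the anchoring of Halpern
\cite{Halpern} with a constant weight. The operator $\cP$ of Section \ref{sec-conv}
is a parallel sum \cite{AD}, and (\ref{gamma}) is a quantitative form of maximal
regularity for sums of operators \cite{DG}. The first lower bound uses a chain of
interlaced blocks, as in lower bounds for proximal methods \cite{WS}. The second
uses the polynomial method of quantum query complexity \cite{Beals,BCWZ}.

Section \ref{sec-methods} recalls the HSS and WR-HSS methods and defines the cyclic
method. Section \ref{sec-conv} contains its convergence analysis. Section
\ref{sec-impl} treats the time discretization and the choice of parameters, and
Section \ref{sec-appl} applies the results to (\ref{pde}). The lower bounds are
proved in Section \ref{sec-lower}, and Section \ref{sec-concl} concludes.

{\bf Notations:} Inner products and norms are written $(\cdot,\cdot)$ and
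$\|\cdot\|$. A scalar added to an operator stands for that multiple of the
identity. An operator $X$ is \emph{m-accretive} if $\re(Xv,v)\ge0$ on its domain
and $\lambda+X$ is onto for $\lambda>0$. In that case
\begin{equation}
\label{contr}
\lambda(\lambda+X)^{-1},\qquad X(\lambda+X)^{-1},\qquad(\lambda-X)(\lambda+X)^{-1}
\end{equation}
have norm at most one for every $\lambda>0$. Throughout, $0<\eps\le1/e$.

\section{The HSS method, WR-HSS method and cyclic WR-HSS method}
\label{sec-methods}

We work in a Hilbert space $\mathbf V$ under the following assumption.

\medskip\noindent
{\bf (A)} {\it $\cH$ is bounded, Hermitian and positive semidefinite, $\cS$ is
m-accretive, and $\cL=\cH+\cS$ has a bounded inverse.}
\medskip

\noindent The solution of $\cL x=f$ is denoted by $x_\star$.

\subsection{The HSS method}

One \emph{step} with shift $\alpha>0$ maps $y$ to $\hat y$ by
\begin{equation}
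\label{step}
\left\{
\begin{array}{lll}
(\alpha+\cH)\,y'&=&(\alpha-\cS)\,y+f,\\
(\alpha+\cS)\,\hat y&=&(\alpha-\cH)\,y'+f.
\end{array}
\right.
\end{equation}
The HSS method repeats this step with a fixed shift, where $\cH=H$ and $\cS=S$ are
the Hermitian and skew-Hermitian parts of a matrix. If $H$ is positive definite,
the spectral radius of the iteration is at most
\[
\sigma(\alpha)=\max_{\mu\in\lambda(H)}\left|\frac{\alpha-\mu}{\alpha+\mu}\right|.
\]
If the extreme eigenvalues of $H$ are $\lambda$ and $\Lambda$, the minimum of
$\sigma$ is $(\sqrt\Lambda-\sqrt\lambda)/(\sqrt\Lambda+\sqrt\lambda)$, attained at
$\alpha=\sqrt{\lambda\Lambda}$; see \cite{BGN}.

\subsection{The WR-HSS method}

The WR-HSS method is the same iteration on square-integrable waveforms, with
$\cH=H$ and $\cS=\mathrm d/\mathrm dt+S$. For constant matrices, $\sigma(\alpha)$
again bounds the spectral radius \cite{Yang}.

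\begin{remark}
\label{rem-exact}
On the whole time axis this bound is an equality, whatever $S$ is. Indeed, the
iteration operator is the Fourier multiplier with the continuous symbol
\[
(\alpha+\mathrm i\omega+S)^{-1}(\alpha-H)(\alpha+H)^{-1}(\alpha-\mathrm i\omega-S).
\]
Its spectrum contains the eigenvalues of the symbol, and the symbol tends to
$-(\alpha-H)(\alpha+H)^{-1}$ as $\omega\to\infty$. Hence strong convection does not
reduce the spectral radius of the continuous-time WR-HSS method. The smaller radii
computed in \cite{Yang} refer to a bounded range of frequencies.
\end{remark}

\subsection{The cyclic WR-HSS method}

We define the \emph{interaction rate} $\gamma_\star$ as the least $\gamma\ge0$ such that
\begin{equation}
\label{gamma}
\max\big\{\|\cH(\lambda+\cL)^{-1}\|^2,\ \|(\lambda+\cL)^{-1}\cH\|^2\big\}
\le4+\frac{\gamma}{\lambda}\qquad\mbox{for all }\lambda>0.
\end{equation}
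It is always finite. If $(\lambda+\cL)v=g$, then
$\lambda\|v\|^2+(\cH v,v)\le\|g\|\,\|v\|$, so that
\begin{equation}
\label{energy}
(\cH v,v)\le\frac{\|g\|^2}{4\lambda}.
\end{equation}
The same holds for $\cL^*$. Since $\|\cH v\|^2\le\|\cH\|(\cH v,v)$, we obtain
\begin{equation}
\label{trivial}
\gamma_\star\le\|\cH\|/4.
\end{equation}

The method takes three bounds as input,
\begin{equation}
\label{input}
L\ge\|\cH\|,\qquad\tau\ge\|\cL^{-1}\|,\qquad\gamma\ge\gamma_\star,
\end{equation}
and we write $\kappa=L\tau$. Let $\delta=2^{-11}$. For $j\ge0$ put
\begin{equation}
\label{param}
\begin{gathered}
\lambda_j=\frac{4^j\delta}{\tau},\qquad
\Lambda_j=\frac{4\lambda_j+2^j\gamma}{\delta^2},\qquad
\zeta_j=\sqrt{\lambda_j/\Lambda_j},\\
\alpha_j=\sqrt{\lambda_j\Lambda_j},\qquad
\sigma_j=\frac{1-\zeta_j}{1+\zeta_j},\qquad
m_j=\lceil5/\zeta_j\rceil .
\end{gathered}
\end{equation}
Thus $\alpha_j$ and $\sigma_j$ are the optimal HSS shift and factor for the
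interval $[\lambda_j,\Lambda_j]$. Let $J$ be the least positive integer with
$\Lambda_J\ge L/\delta$.

\medskip
{\bf The cyclic WR-HSS method.} {\it A stage of level $j$ replaces the current
approximation $x$ by $y^{(m_j)}$, where
\[
y^{(0)}=x,\qquad y^{(i+1)}=(1-\sigma_j)\,x+\sigma_j\,\hat y^{(i)},
\]
and $\hat y^{(i)}$ is obtained from $y^{(i)}$ by the step (\ref{step}) with
$\alpha=\alpha_j$. Given $x^{(0)}$ in the domain of $\cS$, compute $x^{(k+1)}$ from
$x^{(k)}$ by one cycle, which consists of the $2J$ stages of levels
$0,1,\ldots,J,J-1,\ldots,1$.}

\section{Convergence analysis of the cyclic WR-HSS method}
\label{sec-conv}

Steps with different shifts do not commute, and they are contractive in different
norms. To handle this, we write the residual as $b+\cH c$ and follow the pair
$(b,c)$. Up to a remainder, a stage applies a function of $\cL$ to $b$ and a
function of one further operator $\cP$ to $c$. These main parts commute across all
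levels. The remainder is small, and its effect at another level decays
geometrically with the distance between the levels.

We assume (A) and (\ref{input}), and write
\[
\cR_j=(\lambda_j+\cL)^{-1},\qquad\beta_j=\sqrt{4+\gamma/\lambda_j}\ge2 .
\]
From (\ref{gamma}) and (\ref{param}),
\begin{equation}
\label{basic}
\|\cH\cR_j\|,\ \|\cR_j\cH\|\le\beta_j,\qquad\beta_j\zeta_j\le\delta,\qquad
\lambda_{j+1}=4\lambda_j,\qquad2\Lambda_j\le\Lambda_{j+1}\le4\Lambda_j .
\end{equation}

{\bf Analysis of one stage.} The first lemma identifies the equation solved by a stage.

\begin{lemma}
\label{lem-stage}
Let a stage of level $j$ map $x$ to $x+z$, and let $r=f-\cL x$. Then
\[
(\lambda_j+\cL+\Lambda_j^{-1}\cH\cS)\,z=r-(\alpha_j+\cH)\,w
\]
for some $w$ with $\|w\|\le\delta\,\|(\alpha_j+\cH)^{-1}r\|$.
\end{lemma}

{\em Proof.} We drop the index $j$. Put $g=(\alpha+\cH)^{-1}r$,
$z^{(i)}=y^{(i)}-x$ and
\[
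\cC=(\alpha-\cH)(\alpha+\cH)^{-1}(\alpha-\cS)(\alpha+\cS)^{-1},
\]
so that $\|\cC\|\le1$. The definition of a stage gives $z^{(0)}=0$ and
\[
(\alpha+\cS)z^{(i+1)}=\sigma\,\cC(\alpha+\cS)z^{(i)}+2\sigma\alpha g .
\]
Hence $(I-\sigma\cC)(\alpha+\cS)z=2\sigma\alpha(I-\sigma^m\cC^m)g$. We multiply by
$\alpha+\cH$ and use
\[
(\alpha+\cH)(\alpha+\cS)-\sigma(\alpha-\cH)(\alpha-\cS)
=(1+\sigma)\,\alpha\,(\lambda+\cL+\Lambda^{-1}\cH\cS).
\]
Since $2\sigma/(1+\sigma)=1-\zeta$, the identity holds with
$w=\zeta g+(1-\zeta)\sigma^m\cC^mg$. Finally, $\zeta\le\delta/2$ and
$\sigma^m\le e^{-2\zeta m}\le e^{-10}\le\delta/2$. \hfill$\square$

\medskip
Next we show that a single operator approximates $\cS\cR_j\cH$ at all levels.

\begin{lemma}
\label{lem-P}
The operator $\cP=\cH-\cH\cR_0\cH$ is accretive, and $\|\cP\|\le L$. Moreover,
$\cE_j=\cS\cR_j\cH-\cP$ satisfies $\|\cE_j\|\le2\delta^2\Lambda_j$.
\end{lemma}

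{\em Proof.} Let $\cW=\cH^{1/2}\cR_0\cH^{1/2}$. For $v\in\mathbf V$ and
$y=\cR_0\cH^{1/2}v$,
\[
\re(v,\cW v)=\re((\lambda_0+\cL)y,y)\ge(\cH y,y)=\|\cW v\|^2 .
\]
It follows that $\|\cW\|\le1$ and $\|I-\cW\|\le1$. As
$\cP=\cH^{1/2}(I-\cW)\cH^{1/2}$, this proves the first assertion.

From $\cS\cR_j=I-\lambda_j\cR_j-\cH\cR_j$ and the resolvent identity,
\[
\cE_j=\sum_{i=0}^{j-1}3\lambda_i\,\cH\cR_i\cR_{i+1}\cH-\lambda_j\cR_j\cH .
\]
Using $\beta_{i+1}\le\beta_i$ and $\beta_j\le\beta_j^2/2$, we obtain
\[
\|\cE_j\|\le\sum_{i=0}^{j-1}3(4\lambda_i+\gamma)+\tfrac12(4\lambda_j+\gamma)
\le6\lambda_j+(3j+\tfrac12)\gamma\le2(4\lambda_j+2^j\gamma).
\]
The last expression equals $2\delta^2\Lambda_j$. \hfill$\square$

\medskip
For pairs $\eta=(b,c)\in\mathbf V\times\mathbf V$ we introduce the norms and operators
\[
\|\eta\|_j=\lambda_j^{-1/2}\|b\|+\Lambda_j^{1/2}\|c\|,\qquad
\Phi_j\eta=(\cM_jb,\ \cN_jc),
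\]
where $\cM_j=\lambda_j\cR_j$ and $\cN_j=\cP(\Lambda_j+\cP)^{-1}$. The $\Phi_j$
commute with each other. By (\ref{contr}), each of them has norm at most one in
every norm $\|\cdot\|_l$. Furthermore,
$\|\cM_0\|=\|\lambda_0\cL^{-1}\cL\cR_0\|\le\delta$ and
$\|\cN_J\|\le L/\Lambda_J\le\delta$. Together with (\ref{basic}), this gives
\begin{equation}
\label{ends}
\|\Phi_0\Phi_J\eta\|_l\le\delta\|\eta\|_l,\qquad\|\eta\|_{l\pm1}\le2\|\eta\|_l .
\end{equation}
We say that $\eta=(b,c)$ \emph{represents} the residual $b+\cH c$.

\begin{lemma}
\label{lem-pair}
Let $\eta$ represent the residual before a stage of level $j$. Then the residual
after the stage is represented by $\Phi_j\eta+\chi$, where
\[
\|\chi\|_j\le6\delta\|\eta\|_j\qquad\mbox{and}\qquad
\|\Phi_l\chi\|_l\le6\delta\,2^{-|l-j|/2}\|\eta\|_j\quad\mbox{for all }l\ge0 .
\]
\end{lemma}

{\em Proof.} By homogeneity let $\|\eta\|_j=1$. Take $z$ and $w$ from Lemma
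\ref{lem-stage}. Since
$\|(\alpha_j+\cH)^{-1}(b+\cH c)\|\le\|b\|/\alpha_j+\|c\|=\Lambda_j^{-1/2}$, we have
\begin{equation}
\label{wbound}
\lambda_j^{-1/2}\|\alpha_jw\|=\Lambda_j^{1/2}\|w\|\le\delta .
\end{equation}
Define
\[
b'=\alpha_jw+\lambda_jz,\qquad c'=w+\Lambda_j^{-1}\cS z .
\]
By Lemma \ref{lem-stage}, the new residual $b+\cH c-\cL z$ equals $b'+\cH c'$, and
\begin{equation}
\label{zformula}
z=\cR_j\big(b-\alpha_jw+\cH(c-c')\big).
\end{equation}

We first estimate $c'$. Applying $\cS$ to (\ref{zformula}) gives
\[
\Lambda_j(c'-w)=\cS\cR_j(b-\alpha_jw)+(\cP+\cE_j)(c-c'),
\]
which can be rearranged as
\[
c'=\cN_jc+\psi,\qquad\psi=(I-\cN_j)v,\qquad
v=w+\Lambda_j^{-1}\big[\cS\cR_j(b-\alpha_jw)+\cE_j(c-c')\big].
\]
In particular $c-c'=(I-\cN_j)(c-v)$, so $\|c-c'\|\le\|c\|+\|v\|$. We also have
$\|\cS\cR_j\|=\|\cL\cR_j-\cH\cR_j\|\le1+\beta_j\le\frac32\beta_j$. Hence
(\ref{basic}), (\ref{wbound}) and Lemma \ref{lem-P} yield
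\[
\Lambda_j^{1/2}\|v\|\le\delta+\tfrac32\delta(1+\delta)
+2\delta^2\big(1+\Lambda_j^{1/2}\|v\|\big),
\]
and therefore
\begin{equation}
\label{vbound}
\Lambda_j^{1/2}\|v\|\le3\delta,\qquad\Lambda_j^{1/2}\|c-c'\|\le2 .
\end{equation}
Thus $\Lambda_j^{1/2}\|\psi\|\le3\delta$. The identity
$\cN_l(I-\cN_j)=(\Lambda_j/\Lambda_l)(I-\cN_l)\cN_j$ shows that
$\|\cN_l(I-\cN_j)\|\le\min\{1,\Lambda_j/\Lambda_l\}$. Consequently,
\begin{equation}
\label{psibound}
\Lambda_l^{1/2}\|\cN_l\psi\|
\le3\delta\min\{\Lambda_l/\Lambda_j,\Lambda_j/\Lambda_l\}^{1/2}
\le3\delta\,2^{-|l-j|/2}.
\end{equation}

We now estimate $b'$. By (\ref{zformula}),
\[
b'=\cM_jb+\varphi,\qquad\varphi=(I-\cM_j)\alpha_jw+\cM_j\cH(c-c').
\]
For every $l$ we have
$\|\cM_l\cH\|\le\lambda_l\beta_l\le\delta\sqrt{\lambda_l\Lambda_l}$. With
(\ref{wbound}) and (\ref{vbound}), this gives
$\lambda_j^{-1/2}\|\varphi\|\le3\delta$. For $l\ge j$ it follows that
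\begin{equation}
\label{phibound}
\lambda_l^{-1/2}\|\cM_l\varphi\|\le3\delta\,2^{-|l-j|/2}.
\end{equation}
For $l<j$ we use $\cM_l(I-\cM_j)=(\lambda_l/\lambda_j)(I-\cM_l)\cM_j$ and
$\cM_l\cM_j\cH=\cM_j\cM_l\cH$. These give
\[
\lambda_l^{-1/2}\|\cM_l\varphi\|
\le\delta\sqrt{\lambda_l/\lambda_j}+2\delta\sqrt{\Lambda_l/\Lambda_j},
\]
so (\ref{phibound}) holds in this case too. The lemma follows from
(\ref{psibound}) and (\ref{phibound}) with $\chi=(\varphi,\psi)$.
\hfill$\square$

\medskip
{\bf Analysis of the cycles.} Number the stages by $n=0,1,2,\ldots$, and let $j_n$
be the level of stage $n$. Put $r^{(k)}=f-\cL x^{(k)}$. Starting from
$\eta_0=(r^{(0)},0)$, Lemma \ref{lem-pair} produces representations
$\eta_{n+1}=\Phi_{j_n}\eta_n+\chi_n$ of the successive residuals. Hence
\begin{equation}
\label{duhamel}
\eta_n=\Phi_{j_{n-1}}\cdots\Phi_{j_0}\eta_0
+\sum_{i=0}^{n-1}\Phi_{j_{n-1}}\cdots\Phi_{j_{i+1}}\chi_i .
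\end{equation}

\begin{lemma}
\label{lem-cycle}
The numbers $\rho_n=\|\eta_n\|_{j_n}$ satisfy $\rho_n\le4\cdot2^{-n/(2J)}\rho_0$.
\end{lemma}

{\em Proof.} We use induction on $n$. Any $2J$ consecutive stages contain the
levels $0$ and $J$, and contain no level more than twice. Also
$\|\eta_0\|_l\le\rho_0$ for all $l$. By (\ref{ends}), the first term of
(\ref{duhamel}) contributes at most
$\delta^{\lfloor n/(2J)\rfloor}\rho_0\le2\cdot2^{-n/(2J)}\rho_0$ to $\rho_n$.

We estimate the sum in the norm $\|\cdot\|_{j_{n-1}}$, at the price of a factor
$2$. Consider the term with index $i$, and let $s=\lfloor(n-1-i)/(2J)\rfloor$. If
$i<n-1$, commutativity allows us to apply $\Phi_{j_{n-1}}$ to $\chi_i$ first. The
remaining factors contain at least $s-1$ full periods. By Lemma \ref{lem-pair} and
(\ref{ends}), the term has norm at most
\[
6\delta\;2^{-|j_i-j_{n-1}|/2}\;\delta^{\max\{s-1,0\}}\,\rho_i ,
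\]
and this is also true for $i=n-1$.

The induction hypothesis gives $\rho_i\le2^{s+1}\cdot4\cdot2^{-n/(2J)}\rho_0$. For
fixed $s$, the sum of $2^{-|j_i-j_{n-1}|/2}$ over $i$ is at most
$2\sum_{l\in\mathbb Z}2^{-|l|/2}<12$. Moreover,
$\sum_{s\ge0}2^{s+1}\delta^{\max\{s-1,0\}}<7$. Therefore
\[
\rho_n\le\big(2+4\cdot(2\cdot6\cdot12\cdot7)\,\delta\big)\,2^{-n/(2J)}\rho_0
\le4\cdot2^{-n/(2J)}\rho_0 ,
\]
because $1008\,\delta<1/2$. \hfill$\square$

\medskip
After $k$ cycles we have $n=2Jk$ and $j_n=0$. So $r^{(k)}=b+\cH c$ with
\[
\|b\|+\alpha_0\|c\|\le4\cdot2^{-k}\|r^{(0)}\| .
\]
Since $\cL^{-1}\cH=(I+\lambda_0\cL^{-1})\cR_0\cH$ and
$\beta_0\le\delta/\zeta_0=\tau\alpha_0$, we get
\[
\|\cL^{-1}r^{(k)}\|\le\tau\|b\|+(1+\delta)\tau\alpha_0\|c\|
\le5\cdot2^{-k}\tau\|r^{(0)}\| .
\]
Since $\alpha_0\ge2/\tau$, we also get
$\|r^{(k)}\|\le\|b\|+\frac12\kappa\alpha_0\|c\|$.

It remains to count the steps. By (\ref{param}),
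\[
m_j\le1+5\delta^{-1}\big(2+2^{-j/2}\sqrt{\gamma\tau/\delta}\,\big),
\qquad J\le\max\{1,\log_4\kappa\},
\]
and one cycle takes at most $2\sum_{j\le J}m_j$ steps. We have proved the
following theorem.

\begin{theorem}
\label{th-main}
Assume (A) and (\ref{input}). For every initial guess in the domain of $\cS$, the
cyclic WR-HSS method satisfies
\[
\|x^{(k)}-x_\star\|\le5\cdot2^{-k}\,\tau\|r^{(0)}\|,\qquad
\|r^{(k)}\|\le(4+2\kappa)\,2^{-k}\|r^{(0)}\| .
\]
One cycle consists of at most $C\big(\sqrt{\gamma\tau}+\log(2+\kappa)\big)$ steps,
where $C$ is an absolute constant. In particular, an error of at most
$\eps\tau\|r^{(0)}\|$ is reached within the number of steps (\ref{main}).
\end{theorem}

The choice $\gamma=L/4$, which (\ref{trivial}) always allows, gives a statement
about steady systems that does not involve $\lambda_{\min}(H)$.

\begin{corollary}
\label{cor-steady}
Let $A$ be a nonsingular matrix whose Hermitian part $H$ is positive semidefinite.
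Then $Ax=f$ can be solved with error at most $\eps\|A^{-1}\|\,\|f\|$ by
\[
O\Big(\big(1+\sqrt{\|H\|\,\|A^{-1}\|}\,\big)\log(1/\eps)\Big)
\]
averaged HSS steps, whatever the size of the skew-Hermitian part.
\end{corollary}

\section{Implementation details}
\label{sec-impl}

We return to (\ref{ode}), with bounded measurable matrix functions $H(t)$ and
$S(t)$. Let $\cH$ be multiplication by $H(t)$, and let $\cS=\cD+S(t)$, in one of the
following two settings.
\begin{itemize}
\item {\it Continuous time.} The space is $L^2(0,T;\mathbb C^r)$ with $T\le\infty$,
and $\cD=\mathrm d/\mathrm dt$ acts on the $H^1$ functions with $v(0)=0$.
\item {\it Backward Euler.} Here $T=N\Delta t$. The space consists of the sequences
$(v_1,\ldots,v_N)$, with squared norm $\Delta t\sum_i\|v_i\|^2$. The coefficients
are evaluated at $t_i=i\Delta t$, and $(\cD v)_i=(v_i-v_{i-1})/\Delta t$ with $v_0=0$.
\end{itemize}
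In both cases $\cS$ is m-accretive. For $T<\infty$ the operator $\cL$ is invertible
with $\|\cL^{-1}\|\le T$, since the homogeneous evolution does not increase the
norm. If $H(t)\succeq\mu I$ with $\mu>0$, then $\|\cL^{-1}\|\le1/\mu$ for every $T$.
Theorem \ref{th-main} therefore applies with no restriction on $\Delta t$.

In discrete time, the first half of (\ref{step}) consists of independent systems
with the matrices $\alpha+H(t_i)$. The second half is a forward sweep with the
matrices $\alpha+1/\Delta t+S(t_i)$. These are the subproblems of \cite{Yang}. The
averaging requires one more stored waveform.

The next lemma provides a computable value of $\gamma$.

\begin{lemma}
\label{lem-gamma}
Let $\gamma_1,\gamma_2\ge0$, and suppose that for all $t,t'$ and all $v\in\mathbb C^r$,
\begin{gather}
|\re(S(t)v,H(t)v)|\le\tfrac12\|H(t)v\|^2+\gamma_1(H(t)v,v),\label{cond1}\\
H(t)\preceq(1+2\gamma_2|t-t'|)\,H(t').\label{cond2}
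\end{gather}
Then $\gamma_\star\le\gamma_1+\gamma_2$ in both settings.
\end{lemma}

{\em Proof.} We first check that, on the respective domains,
\begin{equation}
\label{timeangle}
\re(\cD v,\cH v)\ge-\gamma_2(\cH v,v),\qquad
\re(\cD^*v,\cH v)\ge-\gamma_2(\cH v,v).
\end{equation}
In continuous time, (\ref{cond2}) makes $H$ Lipschitz with
$\pm\dot H\preceq2\gamma_2H$. We integrate by parts and drop the nonnegative
boundary term. For backward Euler, we sum the inequalities
\[
2\re(v_i-v_{i-1},H(t_i)v_i)\ge(H(t_i)v_i,v_i)
-(1+2\gamma_2\Delta t)(H(t_{i-1})v_{i-1},v_{i-1}),
\]
and we reverse time for the adjoint.

Now let $(\lambda+\cL)v=g$, and take the inner product with $\cH v$. By
(\ref{cond1}) and (\ref{timeangle}),
\[
\tfrac12\|\cH v\|^2-(\gamma_1+\gamma_2)(\cH v,v)\le\re(g,\cH v)
\le\|g\|^2+\tfrac14\|\cH v\|^2 .
\]
With (\ref{energy}), this gives
$\|\cH v\|^2\le(4+(\gamma_1+\gamma_2)/\lambda)\|g\|^2$. The same argument for
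$\cL^*$ bounds $\|(\lambda+\cL)^{-1}\cH\|$. \hfill$\square$

\medskip
Since $2\re(Sv,Hv)=((HS-SH)v,v)$, condition (\ref{cond1}) holds whenever
$\pm(HS-SH)\preceq2\gamma_1H$. No regularity of $S$ in time is needed.

On a finite interval it is advantageous to run the method with a value of $\tau$
below $T$, even though this value need not bound $\|\cL^{-1}\|$.

\begin{theorem}
\label{th-window}
Let $T<\infty$, $L\ge\|\cH\|$ and $\ell=\log(1/\eps)$. Let $\gamma=L/4$, or let
$\gamma=\gamma_1+\gamma_2$ under (\ref{cond1}) and (\ref{cond2}). Consider
continuous time, or backward Euler with $N\ge2\ell$. Then the cyclic WR-HSS method
with $\tau=T/\ell$ reaches an error of at most $\eps T\|r^{(0)}\|$ in
\begin{equation}
\label{window}
O\big(\sqrt{\gamma T\ell}+\ell\log(2+LT)\big)
\end{equation}
steps, with an absolute constant.
\end{theorem}

{\em Proof.} Let $\cW$ be multiplication by $e^{-t/\tau}$ in continuous time. For
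backward Euler, let it be multiplication by $\theta^i$, where
$\theta=1-\Delta t/\tau\ge1/2$. In both cases the weight lies in $[e^{-2\ell},1]$.
Moreover,
\[
\cW\cH\cW^{-1}=\cH,\qquad\cW\cS\cW^{-1}=\theta\cD+\tau^{-1}+S(t),
\]
with $\theta=1$ in continuous time. The transformed pair satisfies (A), and the
inverse of its sum has norm at most $\tau$. The inequalities (\ref{timeangle})
remain true for $\theta\cD+\tau^{-1}$. So the interaction rate of this pair is at
most $\gamma$, by the proof of Lemma \ref{lem-gamma} or by (\ref{trivial}).

The vectors $\cW x^{(k)}$ are the iterates for the transformed equation. Theorem
\ref{th-main} therefore gives
$\|x^{(k)}-x_\star\|\le5e^{2\ell}2^{-k}T\|r^{(0)}\|$. Hence $O(\ell)$ cycles
suffice, and each takes $O(\sqrt{\gamma T/\ell}+\log(2+LT))$ steps.
\hfill$\square$

\section{Applications to the unsteady discrete elliptic problem}
\label{sec-appl}

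Let $\Omega$ be a bounded open set and $\Omega_h=\Omega\cap h\mathbb Z^d$. Grid
functions are extended by zero to $h\mathbb Z^d$, and lattice sums carry the weight
$h^d$. Let $\nabla_i$ and $\nabla_i^0$ be the forward and centered difference
quotients in the direction $e_i$, and put $\|\nabla v\|^2=\sum_i\|\nabla_iv\|^2$.

The coefficients are defined for all $\xi\in\mathbb R^d$. We assume that
\begin{equation}
\label{coeff}
\nu\le a\le\Theta\nu,\qquad
|a(\xi,t)-a(\xi',t')|\le\nu\big(A_\xi|\xi-\xi'|+A_t|t-t'|\big),\qquad|p|\le U,
\end{equation}
with $\nu>0$. The field $p$ is measurable in $t$ and continuous in $\xi$. It is
divergence-free on the cube of side $h$ centered at each point of $\Omega_h$. Let
$p_i^\pm(\xi)$ be the mean of $p_i$ over the face of that cube with outer normal
$\pm e_i$, and let $a_i(\xi)=a(\xi+he_i/2)$. Omitting $t$, we define
\begin{align*}
(Hv,w)&=\sum_i(a_i\nabla_iv,\nabla_iw),\\
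(Sv)(\xi)&=\frac1{2h}\sum_i\big(p_i^+(\xi)v(\xi+he_i)-p_i^-(\xi)v(\xi-he_i)\big),
\qquad\xi\in\Omega_h .
\end{align*}
Then $S$ is skew-Hermitian, and $\|H\|\le L=4d\Theta\nu/h^2$. Condition
(\ref{cond2}) holds with $\gamma_2=A_t/2$. Since $\sum_i(p_i^+-p_i^-)=0$, we can
also write
\begin{equation}
\label{Sform}
(Sv)(\xi)=\tfrac12\sum_i\big(p_i^+(\xi)\nabla_iv(\xi)+p_i^-(\xi)\nabla_iv(\xi-he_i)\big),
\qquad\xi\in\Omega_h .
\end{equation}

\subsection{Enclosed flows}

We call the flow \emph{enclosed} if $p_i(\xi,t)=0$ at every lattice point
$\xi\notin\Omega_h$ for which $\xi+he_i$ or $\xi-he_i$ lies in $\Omega_h$. This
holds on any domain if $p$ vanishes outside $\Omega$. It also holds on a
grid-aligned plurirectangle if the normal component of $p$ vanishes on the boundary.

\begin{theorem}
\label{th-pde}
In the setting above, suppose that the flow is enclosed and that $p(\cdot,t)$ has
Lipschitz constant at most $G$ for all $t$. Then (\ref{cond1}) and (\ref{cond2})
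hold with $\gamma_1+\gamma_2=O(\Gamma)$, where $\Gamma=G+UA_\xi+A_t$. For
$T<\infty$, the cyclic WR-HSS method reaches an error of at most
$\eps T\|r^{(0)}\|$ in
\[
O\Big(\sqrt{\Gamma T\log(1/\eps)}+\log\big(2+\nu T/h^2\big)\log(1/\eps)\Big)
\]
steps, in continuous time or for backward Euler with $N\ge2\log(1/\eps)$. For
arbitrary $N$, the bound holds with $\sqrt{\Gamma T}\log(1/\eps)$ as its first
term. All constants depend only on $d$ and $\Theta$.
\end{theorem}

{\em Proof.} By Theorems \ref{th-main} and \ref{th-window}, it suffices to prove
\begin{equation}
\label{comm}
|\re(Sv,Hv)|\le C(G+UA_\xi)\,\nu\|\nabla v\|^2 ,
\end{equation}
since $\nu\|\nabla v\|^2\le(Hv,v)$. On the whole lattice, write the zero extension
of $Sv$ as $\sum_ip_i\nabla_i^0v+w$. Outside $\Omega_h$ we have $w=0$, because the
flow is enclosed. On $\Omega_h$ we use (\ref{Sform}) and $|p_i^\pm-p_i|\le CGh$.
This gives $\|w\|\le CGh\|\nabla v\|$, and hence $\|\nabla w\|\le CG\|\nabla v\|$.

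The discrete product rule gives
\[
\nabla_j(p_i\nabla_i^0v)(\xi)=p_i(\xi)\,\nabla_i^0\nabla_jv(\xi)
+\nabla_jp_i(\xi)\,\nabla_i^0v(\xi+he_j).
\]
Therefore, up to an error of at most $CG\nu\|\nabla v\|^2$, the number
$\re(Sv,Hv)$ equals $\sum_{i,j}\re(a_jp_i\nabla_i^0g_j,g_j)$, where
$g_j=\nabla_jv$. For a real lattice function $\phi$, summation by parts shows that
\begin{equation}
\label{parts}
\re(\phi\,\nabla_i^0g,g)=-\tfrac12\re\big((\nabla_i\phi)\,g(\cdot+he_i),\,g\big).
\end{equation}
Since $|\nabla_i(a_jp_i)|\le\nu(\Theta G+UA_\xi)$, we obtain (\ref{comm}).
\hfill$\square$

\subsection{Flows with inflow and outflow}

For an arbitrary flow, (\ref{Sform}) gives
$\|Sv\|^2\le dU^2\|\nabla v\|^2$. So (\ref{cond1}) holds with
$\gamma_1=dU^2/(2\nu)$. Combining Lemma \ref{lem-gamma} with (\ref{trivial}), we find
\begin{equation}
\label{general}
\gamma_\star\le\min\Big\{\frac{dU^2}{2\nu}+\frac{A_t}2,\ \frac{d\Theta\nu}{h^2}\Big\}
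\le A_t+d\sqrt\Theta\,\frac Uh .
\end{equation}
Thus the square root term in (\ref{main}) is $O(\sqrt{(A_t+U/h)T})$ for every
$\nu$. For the model problem of \cite{Yang}, the dependence on $T$ disappears,
because the flow carries the error out of the domain.

\begin{theorem}
\label{th-model}
Let $\Omega=(0,1)^d$, $a=1$ and $p=(q,\ldots,q)$ with $q\ge1$, and let $1/h\ge2$ be
an integer. In both time settings, $\|\cL^{-1}\|\le\tau:=2/q+h^2/2$. The cyclic
WR-HSS method reaches an error of at most $\eps\tau\|r^{(0)}\|$ in
\[
O\Big(\Big(\min\Big\{\sqrt q,\ \frac1{h\sqrt q}\Big\}+\log\frac1h\Big)\log\frac1\eps\Big)
\]
steps, with a constant that depends only on $d$. This is
$O(h^{-1/2}\log(1/\eps))$, uniformly in $q$, $\Delta t$ and $T$.
\end{theorem}

{\em Proof.} Let $\phi(\xi)=1-\xi_1+qh^2/4$. By (\ref{parts}),
\[
\re(Sv,\phi v)=\frac q2\re(v(\cdot+he_1),v)
=\frac q2\|v\|^2-\frac{qh^2}4\|\nabla_1v\|^2 .
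\]
Since $\phi$ is affine,
\[
\re(Hv,\phi v)=\sum_i\big(\phi(\cdot+he_i/2)\nabla_iv,\nabla_iv\big)
\ge\frac{qh^2}4\|\nabla v\|^2 .
\]
For waveforms we also have $\re(\cD v,\phi v)\ge0$. Hence
\[
\frac q2\|v\|^2\le\re(\cL v,\phi v)\le\Big(1+\frac{qh^2}4\Big)\|\cL v\|\,\|v\|,
\]
which is the bound on $\cL^{-1}$. By (\ref{general}) we may take
$\gamma=d\min\{q^2,h^{-2}\}$. Then $\gamma\tau=O(1+\min\{q,1/(qh^2)\})$ and
$\kappa=O(h^{-2})$, and Theorem \ref{th-main} applies. \hfill$\square$

\medskip
For comparison, by Remark \ref{rem-exact} the continuous-time WR-HSS method for
this problem has spectral radius $1-O(h)$ for every $q$ and every $\alpha$.

\section{Lower bounds for splitting methods}
\label{sec-lower}

A \emph{splitting method} maintains a subspace of $\mathbf V$, initially spanned by
$f$. In one \emph{operation} it selects a vector $v$ of this subspace and adjoins
one of
\[
\cH v,\qquad\cS v,\qquad(\alpha+\cH)^{-1}v,\qquad(\alpha+\cS)^{-1}v .
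\]
Here $\alpha$ is any complex number for which the inverse is bounded, and $\cS v$
requires $v$ to lie in the domain of $\cS$. The output is any vector of the final
subspace. All choices may use full knowledge of the problem. With a zero initial
guess, this class contains the WR-HSS method with arbitrary shifts, its Krylov
accelerations, and the cyclic WR-HSS method. A step (\ref{step}) takes four
operations.

\subsection{General dissipative systems}

\begin{theorem}
\label{th-lower}
Let $L,\tau>0$ with $\kappa=L\tau\ge e^2$, and let $0\le\gamma\le L$. For every $n$
there is a system (\ref{ode}) with constant real matrices, in continuous time with
$T=\infty$, which satisfies (\ref{input}) and has the following property. The
output $x$ of any splitting method with $n$ operations obeys
\[
\|x-x_\star\|\ge\frac{1}{4\kappa^{3/2}}
\exp\Big(-\frac{\pi^2n}{\sqrt{\gamma\tau}+\log\kappa}\Big)\,\tau\|f\|>0 .
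\]
In particular, for $\eps\le\kappa^{-3}$ the order (\ref{main}) is optimal.
\end{theorem}

{\em Proof.} Put $\lambda=1/\tau$. In both examples below $H\succeq\lambda I$, so
that $\|\cL^{-1}\|\le\tau$.

{\it Case 1: $\sqrt{\gamma\tau}\le\log\kappa$.} Let $S=0$ and
$H=\operatorname{diag}(\mu_1,\ldots,\mu_r)$ with $\mu_i=\lambda\kappa^{i/r}$. Let
$f(t)=e^{-\lambda t}r^{-1/2}(1,\ldots,1)^T$. By Lemma \ref{lem-gamma},
$\gamma_\star=0$.

The shifts $\alpha_1,\ldots,\alpha_m$ used with $\cS$, where $m\le n$, have positive
real part. Put $\alpha_0=\lambda$. Every component of the output lies in the space
$E$ of functions whose Laplace transform is strictly proper with denominator
$\prod_{l=0}^m(s+\alpha_l)$. The classical M\"untz distance formula states that
\[
\operatorname{dist}(e^{-\mu t},E)
=\frac1{\sqrt{2\mu}}\prod_{l=0}^m\frac{|\mu-\alpha_l|}{|\mu+\bar\alpha_l|}
\qquad(\mu>0).
\]
The $i$th component of $x_\star$ is
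$r^{-1/2}(e^{-\lambda t}-e^{-\mu_it})/(\mu_i-\lambda)$, and
$e^{-\lambda t}\in E$. Since $\|f\|^2=1/(2\lambda)$ and $\lambda\le\mu_i\le L$, we obtain
\[
\frac{\|x-x_\star\|^2}{\tau^2\|f\|^2}\ge\frac1{4\kappa^3}\cdot\frac1r\sum_{i=1}^r\Pi(\mu_i)^2,
\qquad\Pi(\mu)=\prod_{l=1}^m\frac{\big|\mu-|\alpha_l|\big|}{\mu+|\alpha_l|}.
\]
The function $\Pi\le1$ is $n$-Lipschitz in $\log\mu$. As $r\to\infty$, the average
therefore converges, uniformly in the shifts, to the mean of $\Pi^2$ for the measure
$\mathrm d\mu/(\mu\log\kappa)$ on $[\lambda,L]$. We have
\[
\int_0^\infty\log\Big|\frac{\mu-1}{\mu+1}\Big|\,\frac{\mathrm d\mu}\mu=-\frac{\pi^2}2 ,
\]
so by Jensen's inequality this mean is at least $\exp(-\pi^2n/\log\kappa)$. The
claim follows for large $r$, since $2\log\kappa\ge\sqrt{\gamma\tau}+\log\kappa$.

{\it Case 2: $\sqrt{\gamma\tau}>\log\kappa\ge2$.} Put
$\alpha=\sqrt{\lambda\gamma}$ and
$\sigma=(\alpha-\lambda)/(\alpha+\lambda)\ge1/3$. We first work in
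$\ell^2(\mathbb Z)$. Let $H$ have the eigenvalue $\lambda$ on $e_{2i-1}+e_{2i}$ and
the eigenvalue $\gamma$ on $e_{2i-1}-e_{2i}$. Let $Se_{2i}=-\alpha e_{2i+1}$ and
$Se_{2i+1}=\alpha e_{2i}$. Then
$C=(\alpha-H)(\alpha+H)^{-1}(\alpha-S)(\alpha+S)^{-1}$ acts by
\[
Ce_{2i}=\sigma e_{2i+2},\qquad Ce_{2i+1}=-\sigma e_{2i-1}.
\]
Let $w=\sum_{i\le0}\sigma^{-i}(e_{2i-1}+e_{2i})$ and
$g=(\alpha+H)w=(\alpha+\lambda)w$. Then
\[
z:=(H+S)^{-1}g=2\alpha(\alpha+S)^{-1}(I-C)^{-1}w .
\]
For $i\ge1$, the entry of $(I-C)^{-1}w$ at site $2i$ is $\sigma^i/(1-\sigma^2)$. On
each pair of sites $\{2i,2i+1\}$, the operator $2\alpha(\alpha+S)^{-1}$ is $\sqrt2$
times a rotation. With $k=\lfloor n/2\rfloor+1$, the part of $z$ on the sites
greater than $n$ therefore has norm at least
\[
\frac{\sqrt2\,\sigma^k}{(1-\sigma^2)^{3/2}}
=\frac{\sigma^k\|g\|}{(\alpha+\lambda)(1-\sigma^2)}
\ge\frac{\sigma^k}4\tau\|g\|
\ge\frac1{12}\exp\Big(-\frac{n\log3}{\sqrt{\gamma\tau}}\Big)\tau\|g\| .
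\]

Now compress $H$, $S$ and $g$ to the sites $-2M+1,\ldots,2M$. By coercivity, the
solution of the compressed system tends to $z$ as $M\to\infty$. For the compressed
data take $f(t)=\sqrt{2\omega}\,e^{-\omega t}g$. Then $\|f\|=\|g\|$, and
$x_\star-\sqrt{2\omega}\,e^{-\omega t}(H+S)^{-1}g$ tends to zero in $L^2$ as
$\omega\downarrow0$. For suitable $M$ and $\omega$, the last bound thus holds for
$x_\star$ and $f$, with $1/24$ in place of $1/12$.

The waveform $f$ vanishes on the positive sites, and each operation extends the
support by at most one site. Hence the output vanishes on the sites greater than
$n$. Finally, $\gamma_\star\le\gamma$ by (\ref{trivial}),
$1/24\ge\kappa^{-3/2}/4$, and $2\log3\le\pi^2$. This proves the inequality.

For $\eps\le\kappa^{-3}$ we have
$\log(1/(4\kappa^{3/2}\eps))\ge\frac14\log(1/\eps)$, which gives the last assertion.
\hfill$\square$

\subsection{Enclosed flows}

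The matrices above do not come from (\ref{pde}). We now show that the square root
term of Theorem \ref{th-pde} is forced by actual flows. In each of many time slots,
the flow either rests, or stretches the fluid and then undoes the stretching. The
solution survives only if the flow rests in every slot. So a solver has to evaluate
a Boolean function of the slots.

Let $F:\{0,1\}^B\to\{0,1\}$ be the indicator function of the zero string. We use
the following result \cite{BCWZ,deWolf}: \emph{there is an absolute constant
$c_0>0$ such that, for $2^{-B}\le\eps'\le1/3$, every real polynomial that is within
$\eps'$ of $F$ on $\{0,1\}^B$ has degree at least $c_0\sqrt{B\log(1/\eps')}$.}

\begin{theorem}
\label{th-flow}
There are absolute constants $c,C>0$ with the following property. Let $GT\ge C$ and
$\exp(-c\,GT/\log(GT))\le\eps\le1/100$. Then there is a continuous-time problem as
in Theorem \ref{th-pde}, where $\Omega\subset\mathbb R^2$ is a finite union of
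disjoint squares, $a=\nu$ is constant and $\nu T/h^2\le(GT/\eps)^C$, on which every
splitting method needs at least
\[
c\,\sqrt{\frac{GT\log(1/\eps)}{\log(GT)}}
\]
operations to reach an error of at most $\eps T\|f\|$.
\end{theorem}

{\em Proof.} {\it The flows.} Fix a smooth divergence-free field $p_0$ with compact
support in $Q=(-1,1)^2$, such that $p_0(\xi)=(-\xi_1,\xi_2)$ for $|\xi|\le1/2$. It is
obtained by cutting off a stream function. After a change of the time unit, we may
assume that $G$ is the Lipschitz constant of $p_0$ and that $T$ is large.

Place $B=\lfloor T/(6\log T)\rfloor$ disjoint slots of length $2\log T$ in
$[T/3,2T/3]$. For $b\in\{0,1\}^B$ define $\theta_b(t)$ as follows. In slot $i$, if
$b_i=1$, it rises with slope $1$ from $0$ to $\log T$ and returns with slope $-1$.
At all other times it is zero. The flow $\dot\theta_b(t)p_0(\xi)$ is enclosed and
has Lipschitz constant at most $G$. Its convection matrix is
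$\dot\theta_b(t)S_0$, with $S_0$ independent of $b$ and $t$.

{\it The solutions.} Fix a smooth function $\phi$ of unit $L^2$ norm, supported in
$|\xi|\le1/4$. For a wave number $k\ge T$ put
\[
w_0(\xi)=T\phi(T\xi)e^{\mathrm ik\xi_1},\qquad\nu=\frac1{Tk^2},\qquad
f_0(\xi,t)=\mathbf 1_{[0,T/3]}(t)\,w_0(\xi).
\]
Let $x_b$ solve (\ref{ode}) on the grid of $Q$, with the flow indexed by $b$ and the
right-hand side $f_0$. Define
\[
w_b(\xi,t)=w_0\big(e^{\theta_b(t)}\xi_1,e^{-\theta_b(t)}\xi_2\big),\qquad
\dot g_b+T^{-1}e^{2\theta_b}g_b=\mathbf 1_{[0,T/3]},\quad g_b(0)=0 .
\]
The function $w_b$ is supported in $|\xi|\le1/4$ and solves the transport equation
exactly. Differentiating twice gives, uniformly,
\[
-\nu\Delta w_b=T^{-1}e^{2\theta_b}w_b+O(T^4/k).
\]
Its spatial derivatives of order $j\le4$ are $O(T(Tk)^j)$. Hence replacing the
differential operators by the difference operators adds an error $O(h(Tk)^5)$.

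We have $0\le g_b\le T$ and $\|\cL^{-1}\|\le T$. Also, the grid norm of $w_0$ is at
least $1/2$ when $hT$ is small. It follows that
\[
\|x_b-g_bw_b\|\le C\,T\big(T^4/k+h(Tk)^5\big)\cdot T\|f_0\| .
\]
Choose $k$ as a large fixed power of $T/\eps$, and then $1/h$ as an integer of the
size of a large fixed power of $k$. Then $\nu T/h^2\le(T/\eps)^C$, and
\begin{equation}
\label{wkb}
\|x_b-g_bw_b\|\le\tfrac17\,\eps T\|f_0\|\qquad\mbox{for all }b .
\end{equation}

Let $g_0$ correspond to the zero string, and let $|b|=\sum_ib_i$. On $[2T/3,T]$ we
have $w_b=w_0$, $g_0\ge T/7$ and $g_b=\vartheta^{|b|}g_0$, where
\[
\vartheta=\exp\big(-(T^2-1-2\log T)/T\big)\le e^{-T/2}\le\eps .
\]
Put $v=\mathbf 1_{[2T/3,T]}\,g_0w_0$ and $\Psi(x)=(x,v)/\|v\|^2$. This functional
has norm at most $7/(T\|f_0\|)$, and $\Psi(g_bw_b)=\vartheta^{|b|}$. By (\ref{wkb}),
\begin{equation}
\label{nor}
|\Psi(x_b)-F(b)|\le2\eps\qquad\mbox{for all }b .
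\end{equation}

{\it The problem.} Let $D$ be the least degree of a polynomial within $18\eps$ of
$F$. The cited result gives $D\ge c\sqrt{T\log(1/\eps)/\log T}$. By duality for
best uniform approximation, there is a real function $\psi$ on $\{0,1\}^B$ that is
orthogonal to all polynomials of degree less than $D$ and satisfies
\[
\sum_b|\psi(b)|=1,\qquad\sum_b\psi(b)F(b)>18\eps .
\]
Put $\mu(b)=\frac12(|\psi(b)|+2^{-B})$, which is a probability distribution. Let
$\Omega$ consist of $2^B$ separated integer translates of $Q$. On the copy with
index $b$, use the flow $\dot\theta_bp_0$ and the right-hand side
$\sqrt{\mu(b)}\,f_0$. Then $\|f\|=\|f_0\|$, and $\cH$ and $\cS$ act on the copies
separately.

{\it The degree of the output.} Write a waveform on copy $b$ as
$\sqrt{\mu(b)}\,e^{-\theta_b(t)S_0}y_b(t)$. In the variables $y_b$, the right-hand
side is $f_0$ and $\cS$ is $\mathrm d/\mathrm dt$. Neither depends on $b$. The
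operators $\cH$ and $(\alpha+\cH)^{-1}$ become multiplication by
\[
e^{\theta_b(t)S_0}He^{-\theta_b(t)S_0}\qquad\mbox{and}\qquad
e^{\theta_b(t)S_0}(\alpha+H)^{-1}e^{-\theta_b(t)S_0}.
\]
At each time these matrices depend on at most one bit. So both operators are affine
functions of $b\in\{0,1\}^B$. By induction, after $n$ operations the output is given
by a waveform-valued multilinear polynomial $b\mapsto y_b$ of degree at most $n$.
(When $\cS$ is applied, all values of the polynomial lie in its domain, and hence so
do the coefficients.)

Suppose that the error is at most $\eps T\|f\|$, and let $P(b)=\Psi(y_b)$. Since
$\theta_b=0$ on $[2T/3,T]$, the bound on $\Psi$ gives
$\sum_b\mu(b)|P(b)-\Psi(x_b)|^2\le49\eps^2$. With (\ref{nor}) and the
Cauchy--Schwarz inequality,
\[
\Big|\sum_b\psi(b)\big(F(b)-P(b)\big)\Big|\le2\sum_b\mu(b)|F(b)-P(b)|\le18\eps .
\]
If $n<D$, the left-hand side equals $\sum_b\psi(b)F(b)>18\eps$. Hence $n\ge D$.
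\hfill$\square$

\begin{remark}
$\,$
\begin{itemize}
\item For fixed $\eps$, the second term of Theorem \ref{th-pde} is $O(\log(GT))$ on
these problems. The upper and lower bounds then differ by a factor
$O(\sqrt{\log(GT)})$.
\item The union of squares is used only to handle methods that adapt to the flow.
Suppose that the operations, shifts and coefficients are fixed before the flow is
known. Then success on $Q$ for every $b$ implies success on the union. For such
methods the lower bound holds on a single square.
\end{itemize}
\end{remark}

\section{Conclusions}
\label{sec-concl}

With an averaging and a cycle of shifts, the two half steps of the WR-HSS method
solve every equation satisfying (A) at a cost of
$O(\sqrt{\gamma\tau}+\log(2+\kappa))$ steps per digit. In the range of Theorem
\ref{th-lower}, no splitting method has a better worst-case order. For enclosed
Lipschitz flows with constant diffusivity, the mesh size and the diffusivity enter
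only through a logarithm. The remaining cost is the square root of the accumulated
strain $GT$, and Theorem \ref{th-flow} shows that it can be reduced by at most a
logarithmic factor.

These are results about the order of the cost. The value $\delta=2^{-11}$ serves the
proof and leads to large constants. We have made no numerical experiments, and the
choice of practical parameters remains to be studied. We also do not know whether
the bound $O(h^{-1/2})$ of Theorem \ref{th-model} is optimal for flows with inflow
and outflow.

\end{document}
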